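# Tight Limits on Order-Preserving Chunked KV Cache Clustering via a Transport Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Key-Value (KV) cache of a language model grows with its context. CentroidKV (Hu et al., 2025) shrinks it by merging entries inside chunks of size $c$, re-chunking, and repeating. We determine the limits of this design over all matching rules and schedules, assuming that entries stay in sequence order and that a merged entry keeps the position of one of its members. For arbitrary keys, the largest number of clusters that $R$ rounds can join across a position is $\Theta(c\log(2+R))$, whereas direct counting gives $O(cR)$. We also prove a tight bound for many positions at once, which applies even with unlimited rounds. For keys drawn independently from a Zipf law of exponent $\alpha>1$, it implies that the smallest fraction of a long cache attainable without mixing different keys is $\Theta(c^{-(\alpha-1)})$. For $1<\alpha<2$, doubling the chunk size whenever progress stalls improves this to $\Theta(c^{-(\alpha-1)/(2-\alpha)})$ with the same $O(c)$ comparisons per token. For every i.i.d. source, this rule is asymptotically optimal, up to constants in cache size and cost per token, among methods that only test pairs of keys for equality.

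## 1 Introduction

Long contexts make the KV cache a major cost of inference. Replacing groups of similar keys by centroids reduces this cost, but comparing all pairs among $n$ keys is expensive. Hu et al. (2025) therefore propose Chunked Soft Matching (CSM), which uses $nc/4$ similarities in its first round. The shortened cache is then chunked again, until it meets the budget.

Their theorem concerns how to split one chunk in one round. They name two limitations of the compression procedure: its merging schedule is set by hand, and a round can remove at most half of the cache. They suggest adaptive compression as a remedy.

It is not clear how much such a remedy can gain. Every deletion brings distant entries closer, and a cluster can move along the sequence through successive merges. Enough well-chosen local rounds might therefore imitate global clustering. We show that they cannot, and that the chunk size is the more useful quantity to adapt.

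We make three contributions.

- **A tight limit for arbitrary keys.** If order is preserved, cutting the sequence at $b$ positions adds $O\big(bc\log(2+\min\{R,n/(bc)\})\big)$ clusters to anything that $R$ rounds can produce. This is tight whenever $b\le n/c$. For one cut and fixed $c$, we also find the leading constant as $R\to\infty$.
- **The best possible schedule.** On i.i.d. Zipf keys, order-preserving merging with chunk size $c$ can keep a fraction $\Theta(c^{-(\alpha-1)})$ without mixing keys, and no less. The lower bound allows unlimited rounds and full knowledge of the input.
- **The best possible use of comparisons.** For every i.i.d. source, we determine up to constants the trade-off between cache size and pairwise equality tests. A rule that doubles the chunk size attains it without knowing the source.

## 2 Related Work

**KV Cache Compression.** CSM builds on the bipartite soft matching of Bolya et al. (2022). Wang et al. (2024), Wu et al. (2026) and Zweiger et al. (2026) also compress contiguous parts of a cache. Liberty et al. (2026), Chen et al. (2026) and Haverbeck et al. (2026) study how small an accurate summary of attention can be. Our lower bounds concern a different obstacle: a small exact summary may exist and yet be unreachable by local merges. We know of no earlier bound of this kind for repeated re-chunking.

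**Length-Reducing Rewriting.** Local merging is a rewriting system that shortens words. Logarithmic bottlenecks in such systems appear in Dahlhaus and Warmuth (1986) and in the splitting paths of Goodman and Shapiro (2007). These are the closest precedents for our single-cut bound, and they concern a fixed rewriting system. We need the tight dependence on the window size and the number of rounds, over an unbounded alphabet and for many cuts together. Our exponential potential is in the spirit of Conway's soldiers (Berlekamp et al., 1982).

**Equivalence Class Sorting.** Devanny et al. (2016) study the recovery of all classes from equality tests. They prove that $\Omega(n^2/f)$ tests are needed for classes of size $f$. They also give upper bounds for i.i.d. inputs, which are linear for Zipf exponents above 2. We treat partial recovery and give matching bounds for every distribution. Lemma A.4 adapts their idea of marking elements that have been compared many times. The rate $c^{-(\alpha-1)}$ is also known as the miss rate of an LRU cache under Zipf requests (Jelenković, 1999).

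## 3 Preliminary

Logarithms are in base 2, and $c\ge3$ and $R\ge 1$ are integers. A *clustering* $P$ is a partition of the tokens $1,\dots,n$. With mean keys $\hat k_X$ and mean values $\hat v_X$, CentroidKV answers a scaled query $q$ by

$$
\mathrm{AppAttn}(q)=\frac{\sum_{X\in P}|X|\,e^{q\cdot\hat k_X}\,\hat v_X}{\sum_{X\in P}|X|\,e^{q\cdot\hat k_X}}. \tag{1}
$$

**Local clusterings.** An *entry* is a set of tokens stored at the position of one of them. Initially each token is an entry. A *round* divides the entries, listed by position, into consecutive chunks of at most $c$ entries. In each chunk, some entries are merged into others, which keep their positions and survive the round.

A clustering is *$(c,R)$-local* if at most $R$ rounds can produce it. It is *$c$-local* if this holds for some $R$.

All choices are free, including the chunk boundaries. The definition thus covers CSM with any bipartition, similarity or schedule, provided sequence order is kept between rounds. Attention sinks, recent tokens and tokens not yet generated can be treated as chunks of size one.

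**Cuts.** A *cut* is a boundary between consecutive positions. A cluster *crosses* it if it has tokens on both sides. A set of cuts divides the sequence into intervals, and the nonempty intersections of clusters with these intervals are the *pieces* of $P$.

**Repeated keys.** In the *i.i.d. model*, each token independently has type $j$ with probability $p_j$, where $p_1\ge p_2\ge\cdots$. Each type has its own unit key, and values are arbitrary. Write $\tau_J=\sum_{j>J}p_j$. The Zipf law of exponent $\alpha>1$ has $p_j\propto j^{-\alpha}$.

Label each cluster with one of its most frequent types, and call its tokens of other types *misplaced*. Define the loss

$$
\ell(P)=|P|+\mathrm{mis}(P),
$$

where $\mathrm{mis}(P)$ counts misplaced tokens. Restricting $P$ to a subset of the tokens never increases $\ell$. If $\mathrm{mis}(P)=0$, then (1) is exact for every query, and we call $P$ *lossless*.

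Misplaced tokens force attention error. Let type $j$ have $n_j$ tokens, of which $n_{jX}$ lie in $X$. As a query grows in the direction of key $j$, the true attention weights tend to $1/n_j$ on those tokens. The token weights implicit in (1) are constant on $X$. Their $\ell_1$ distance on $X$ from this limit is therefore at least $\min\{n_{jX},|X|-n_{jX}\}/n_j$. Summing over $X$ and choosing $j$ with probability $n_j/n$ gives mean error at least $\mathrm{mis}(P)/n$.

**Comparison methods.** A *comparison* tests whether two tokens have the same key. This is what their cosine similarity reveals when different types have orthogonal keys. A *comparison method* learns about the input only through comparisons. It may be adaptive and randomized, know $p$, compare any pair, and output any clustering.

## 4 Observations

Two observations motivate the results.

**Observation 1. A cluster can travel, but the tokens it uses obstruct other clusters.**

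Let letters denote clusters, take $c=3$, and mark a cut by a bar. Three rounds give

$$
a\,b\mid b\,a\,b\;\to\;a\mid b\,a\,b\;\to\;a\mid a\,b\;\to\;\mid a\,b .
$$

Each round can join at most $c/2$ clusters across a cut, which gives the bound $cR/2$. However, a moving cluster spends one of its tokens for every $c-2$ entries it passes. Clusters that move earlier must pass those tokens too. This suggests that each extra cluster multiplies the required length by $1+1/(c-2)$. Lemma A.1 proves this for every interleaving of the moves.

**Observation 2. A fixed chunk size spends most comparisons on the easiest merges.**

Frequent keys can be merged in small chunks. Rare keys need large chunks, which become affordable once the frequent keys have been merged.

## 5 Method

A *full round* on $N$ entries uses consecutive chunks of size $c$, the last possibly shorter. It compares all pairs in each chunk and merges entries with equal keys. It is lossless and costs at most $Nc/2$ comparisons, twice the count for a CSM round. Algorithm 1 enlarges the chunks when a full round fails to halve the cache.

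**Algorithm 1: Growing chunks**

```
Require: cache budget B
1: c ← 2; N ← n
2: while N > B do
3:     N_old ← N
4:     run a full round with chunk size c; N ← number of entries
5:     if c ≥ N_old then stop
6:     if N > N_old / 2 then c ← 2c
```

## 6 Results

All proofs are in Appendix A.

### 6.1 Arbitrary Keys

**Theorem 1 (many cuts).** *Let $b\ge1$ and $M=\min\{R,n/(bc)\}$. For every $(c,R)$-local clustering $P$ of $n$ tokens and every set of at most $b$ cuts, the number of pieces is at most*

$$
|P|+700\,bc\log(2+M).
$$

*If $b\le n/c$, some $(c,R)$-local $P$ and some $b$ cuts give at least $|P|+\frac1{15}bc\log(2+M)$ pieces.*

Let $W(c,R)$ be the largest number of clusters crossing one cut in a $(c,R)$-local clustering of any length. Taking $b=1$ gives $W(c,R)=\Theta(c\log(2+R))$.

**Theorem 2 (one cut).** *For fixed $c$ and $R\to\infty$,*

$$
W(c,R)=(2+o(1))\,\frac{\log R}{\log\frac{c-1}{c-2}}.
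$$

**Corollary 3.** *Let $0<\varepsilon\le1$. Every $(c,R)$-local $P$ can be cut into at most $(1+\varepsilon)|P|$ pieces so that each interval contains $O(\varepsilon^{-1}c\log(2+R))$ pieces.*

Splitting clusters never increases the $k$-means cost. So, with a factor $1+\varepsilon$ more memory, the cost reached by $R$ rounds can also be reached by clustering suitable intervals separately, with that many centroids in each.

### 6.2 Fixed Chunk Size

**Theorem 4.** *There is an absolute constant $C$ such that the following hold in the i.i.d. model.*

*(a) If $\tau_J\ge Cc\,p_{J+1}$, then*
$$\mathbb E\min_{P\ c\text{-local}}\ell(P)\ge\tfrac12(n\tau_J-Cc).$$

*(b) For $c\ge4$, repeat full rounds until one fails to halve the cache. This uses at most $nc$ comparisons and leaves at most $4n\tau_{\lfloor c/4\rfloor}+c$ entries in expectation.*

The minimum in (a) is taken after the input is drawn, so the bound applies to every matching rule and schedule.

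### 6.3 Fixed Comparison Budget

Define

$$
J_i=\min\{J\ge0:\tau_J\le2^{-i}\},\qquad G_k=\sum_{i=1}^k2^{-i}J_i .
$$

**Theorem 5.** *Fix any distribution $p$ and an integer $k\ge1$ in the i.i.d. model.*

*(a) With probability tending to 1 as $n\to\infty$, Algorithm 1 meets the budget $2^{-k}n$ losslessly with at most $128\,nG_{k+3}$ comparisons.*

*(b) For every $n$, any comparison method with $\mathbb E\,\ell(P)\le2^{-k-8}n$ makes at least $2^{-11}n(G_{k+3}-256)$ comparisons in expectation.*

Thus, for long inputs, Algorithm 1 is optimal up to a constant factor in size, and a constant factor plus $O(n)$ in comparisons.

**Corollary 6.** *For i.i.d. Zipf keys, the optimal value of $\mathbb E\,\ell/n$ as $n\to\infty$ has the orders in Table 1. Lossless clusterings attain them, and Algorithm 1 attains the second row.*

**Table 1.** Optimal loss per token. Constants depend on $\alpha$, and $c$ and $w$ are sufficiently large.

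| Class of methods | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| $c$-local, unlimited rounds | $\Theta(c^{-(\alpha-1)})$ | $\Theta(c^{-1})$ | $\Theta(c^{-(\alpha-1)})$ |
| At most $wn$ comparisons | $\Theta(w^{-(\alpha-1)/(2-\alpha)})$ | $2^{-\Theta(w)}$ | $0$ |

The first round of CSM already spends $w=c/4$. At $\alpha=3/2$, for example, the best fixed-chunk schedule keeps a fraction of order $c^{-1/2}$. Growing chunks keep order $c^{-1}$ for the same number of comparisons.

## 7 Conclusion and Limitations

Under order-preserving chunked merging, further rounds increase the number of clusters that can cross a position only logarithmically. On i.i.d. Zipf keys, no schedule improves on plain full rounds by more than a constant factor, while adapting the chunk size improves the rate itself.

These are scaling results. We ran no experiments, and the constants are too large to constrain a few rounds at $c=256$. The text of Hu et al. does not settle how entries are ordered after a round. We assume sequence order, under which their locality rationale applies in every round; Appendix A.6 gives a weaker bound when reordering is allowed. Theorems 4 and 5 idealize similar keys as equal keys. Theorem 5(b) does not cover hashing or similarities to centroids of mixed types.

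## References

- E. Berlekamp, J. Conway and R. Guy. *Winning Ways for Your Mathematical Plays*. Academic Press, 1982.
- D. Bolya et al. Token merging: Your ViT but faster. arXiv:2210.09461, 2022.
- J. Y. Chen et al. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- E. Dahlhaus and M. Warmuth. Membership for growing context-sensitive grammars is polynomial. *J. Comput. Syst. Sci.* 33, 1986.
- W. Devanny, M. Goodrich and K. Jetviroj. Parallel equivalence class sorting: Algorithms, lower bounds, and distribution-based analysis. arXiv:1605.03643, 2016.
- O. Goodman and M. Shapiro. On a generalization of Dehn's algorithm. arXiv:0706.3024, 2007.
- L. Haverbeck et al. The risk of KV cache compression. arXiv:2607.01520, 2026.
- J. Hu et al. CentroidKV: Efficient long-context LLM inference via KV cache clustering. arXiv:2506.11418, 2025; *TMLR*, 2026.
- P. Jelenković. Asymptotic approximation of the move-to-front search cost distribution and least-recently used caching fault probabilities. *Ann. Appl. Probab.* 9, 1999.
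- E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- Z. Wang et al. Model tells you where to merge: Adaptive KV cache merging for LLMs on long-context tasks. arXiv:2407.08454, 2024.
- S. Wu et al. SemantiCache: Efficient KV cache compression via semantic chunking and clustered merging. arXiv:2603.14303, 2026.
- A. Zweiger et al. Fast KV compaction via attention matching. arXiv:2602.16284, 2026.

## A Theoretical Results and Proofs

Put $h=c-2$ and $z=1+1/h$. A position is *alive* if it holds an entry. Perform the merges of each round one at a time, and call them *moves*. A move from $x$ to $y$ deletes position $x$, and at most $h$ alive positions lie strictly between $x$ and $y$. The *location* of a token is the position of its entry. It changes at most once per round.

### A.1 The Transport Inequality

**Lemma A.1.** *Consider a period of consecutive moves in an execution of at most $R$ rounds. Let an interval $I$ have $T$ alive positions at the start and $s$ at the end. Suppose that $K$ tokens are located left of $I$ at the start, and lie in distinct entries right of $I$ at the end. Then*

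$$
(s-h)z^K\le\min\{T,\,s+KR\}-h. \tag{2}
$$

*In particular, if $s=2h$, then*

$$
K\le2h\log\big(2\min\{R,T/h\}\big). \tag{3}
$$

*The same holds with left and right exchanged.*

*Proof.* Call the $K$ tokens *travellers*. They lie in distinct entries throughout, so each move relocates at most one of them. Let $x_i(t)$ be the location of traveller $i$ after $t$ moves of the period. Define

$$
\phi_i(t)=\min_{t'\ge t}x_i(t'),\qquad u_t(v)=\#\{i:\phi_i(t)>v\},
$$

where the minimum is over the period. Then $\phi_i$ is nondecreasing in $t$, and $u_t$ is nonincreasing in $v$.

Let $Y$ consist of the positions of $I$ that are alive at the end or are visited by a traveller. All of them are alive at the start, and $|Y|\le\min\{T,s+KR\}$. Set

$$
\Phi_t=\sum_{v\in Y\text{ alive at time }t}z^{u_t(v)}.
$$

Initially $\Phi=|Y|$, and finally $\Phi=sz^K$.

Consider the move from $x$ to $y$ that follows time $t$. If no $\phi_i$ changes, $\Phi$ cannot increase. Suppose that $\phi_i$ changes. Since $\phi_i(t)=\min\{x_i(t),\phi_i(t+1)\}$, traveller $i$ is the one that moves, and

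$$
\phi_i(t)=x<\phi_i(t+1)\le y.
$$

Among the positions that stay alive, $u$ therefore changes at no more than $h$. They all lie between $x$ and $y$, and $u$ rises by one at each. There are three cases.

- If $x$ is right of $I$, no term of $\Phi$ changes.
- If $x\in I$, then $x\in Y$. Each affected $v$ has $u_t(v)\le u_t(x)$, so the affected terms gain at most $h(z-1)z^{u_t(x)}=z^{u_t(x)}$. Deleting $x$ removes this amount.
- If $x$ is left of $I$, a term can change only if $\phi_i(t+1)>\min I$. In that case put $j=u_t(\min I)$. The gain is at most $h(z-1)z^j=z^j$, and $u(\min I)$ rises to $j+1$. Hence each $j\in\{0,\dots,K-1\}$ occurs at most once.

Adding the changes gives

$$
sz^K\le|Y|+\sum_{j=0}^{K-1}z^j=|Y|+h(z^K-1),
$$

which proves (2).

Now let $s=2h$ and $\xi=K/h>0$. Since $z^h\ge2$, inequality (2) gives $2^\xi\le T/h$ and $2^\xi\le1+\xi R$. By the second bound and Jensen's inequality,

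$$
R\ge\frac{2^\xi-1}{\xi}=\ln2\int_0^12^{\xi t}\,dt\ge\tfrac12\,2^{\xi/2}.
$$

Together these give (3). ∎

### A.2 The Upper Bound in Theorem 1

If $b>n/c$, there are at most $n<bc$ pieces. So assume $b\le n/c$, which gives $M\ge1$. Put $L=\lceil4n/b\rceil$, so that $4h\le L\le5n/b$.

**Blocks.** Add cuts so that every interval has at most $L$ tokens. This does not reduce the number of pieces, and it needs at most $b+1+n/L\le3b$ intervals. Call them *blocks*. The *size* of a block is its number of alive positions.

Before the first move and after every move, repeat the following step while there are at least two blocks and some block has size at most $2h$.

> Fuse that block with a neighbour. If the result has size at least $2L$, split it into two blocks whose sizes differ by at most one.

Let $F$ and $S$ count the fusions and splits made so far. The quantity $\sum_{\text{blocks}}\max\{\text{size}-L,0\}$ starts at zero. Moves do not increase it, a fusion adds at most $2h$, and a split subtracts $L$. Hence $S\le2hF/L\le F/2$. Counting blocks gives $F\le3b+S$. Therefore

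$$
F\le6b,\qquad S\le3b .
$$

In particular, the repetitions terminate. Just before any move, either there is only one block, or every size lies strictly between $2h$ and $2L$.

An *epoch* is a pair of adjacent blocks together with a maximal period during which both remain unchanged as intervals. A fusion starts at most two epochs and a split at most three. So there are at most $3b+2F+3S\le24b$ epochs.

**Exports.** Let $\Pi$ count the pairs $(D,X)$ such that block $D$ contains an alive position belonging to the final cluster $X\in P$. Initially $\Pi$ is the number of pieces, and finally $\Pi=|P|$. A split does not decrease $\Pi$, and a fusion decreases it by at most $2h$.

A move decreases $\Pi$, by one, only if it deletes the last alive position of some $X$ in some block $D$. Its destination lies in an adjacent block $D'$, because a move cannot pass over a whole block. Call such a move an *export* from $D$ to $D'$.

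Suppose that an epoch contains $E\ge1$ exports from $D$ to its right neighbour $D'$. They involve distinct final clusters. For each export, follow the token whose position is deleted. At the start of the epoch this token is located in $D$. After the export it stays right of $D$ until the epoch ends: its cluster has no alive position left in $D$, and no move can pass over $D$.

At the end of the epoch, $D'$ has at least $2h$ alive positions. Let $I$ be the shortest prefix of $D'$ that contains $2h$ of them. At least $E-2h$ of the followed tokens end right of $I$. Also, $I$ started the epoch with at most $2L$ alive positions. Since $h\ge c/3$, we have $\min\{R,2L/h\}\le30M$. By (3),

$$
E\le2h+2h\log(60M)\le14c\log(2+M).
$$

The same bound holds for exports to the left. The total decrease of $\Pi$ is thus at most

$$
6b\cdot2h+2\cdot24b\cdot14c\log(2+M)\le700\,bc\log(2+M).\qquad∎
$$

### A.3 Matching Constructions

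We describe a clustering by a word in which equal letters form a cluster. Take integers $g,e\ge1$ with $2g+e\le c$. Let $\Gamma_1,\dots,\Gamma_k$ be words of $g$ letters each, with all $gk$ letters distinct. Let $U_0$ be a word on other letters, possibly empty.

To form $U_j$, divide $U_{j-1}$ into $\lceil|U_{j-1}|/e\rceil$ parts of length at most $e$. Put one copy of $\Gamma_j$ at the beginning and one after each part. Thus

$$
|U_j|=|U_{j-1}|+g\big(\lceil|U_{j-1}|/e\rceil+1\big). \tag{4}
$$

**Lemma A.2.** *Merging equal letters reduces $\Gamma_1\cdots\Gamma_k\mid U_k$ to $\;\mid U_0\Gamma_1\cdots\Gamma_k$ in $(|U_k|-|U_0|)/g$ rounds.*

*Proof.* Consecutive copies of $\Gamma_k$ have at most $e$ entries between them, so they fit in one chunk. In each round, merge the leftmost copy into the next, letter by letter. This leaves $\Gamma_1\cdots\Gamma_{k-1}\mid U_{k-1}\Gamma_k$. Continue with $\Gamma_{k-1}$, and so on. Each copy inserted in forming $U_k$ is the destination in exactly one round. ∎

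**Proof of the lower bound in Theorem 1.** Take $g=e=\lfloor c/3\rfloor\ge c/5$, take $U_0$ empty, and let $k=\lfloor\log(M+1)\rfloor\ge\frac13\log(2+M)$. By (4), $|U_k|=g(2^k-1)$.

The word in Lemma A.2 needs $2^k-1\le R$ rounds. Its length is at most $2g(2^k-1)\le n/b$, and $gk$ clusters cross its cut. Place $b$ copies on disjoint alphabets side by side, pad with singletons, and process the copies in parallel. The $b$ cuts add $bgk\ge\frac1{15}bc\log(2+M)$ pieces. ∎

**Proof of Theorem 2.** Suppose that $2h+K$ crossing clusters end right of the cut, where $K\ge1$. Let $I$ run from the cut to the $2h$-th final entry on its right. At least $K$ of these clusters have a token that starts left of $I$ and ends right of it. By (2) and (3),

$$
z^K\le1+KR/h\le1+2R\log(2R).
$$

The left side is symmetric. Hence $W(c,R)\le4h+2\log_z(1+2R\log(2R))$, which is $(2+o(1))\log_zR$.

For the lower bound, take $g=1$ and $e=h$. Build $U'_k$ from the empty word using letters $\Gamma'_1,\dots,\Gamma'_k$. Build $U_k$ from $U_0=\Gamma'_k\cdots\Gamma'_1$ using new letters $\Gamma_1,\dots,\Gamma_k$. Lemma A.2 gives

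$$
\mathrm{reverse}(U'_k)\,\Gamma_1\cdots\Gamma_k\mid U_k
\;\longrightarrow\;
\mathrm{reverse}(U'_k)\mid\Gamma'_k\cdots\Gamma'_1\,\Gamma_1\cdots\Gamma_k .
$$

The mirror image of the lemma then merges the primed letters. In all, $2k$ clusters cross the cut.

By (4), $|U_j|+2h\le z(|U_{j-1}|+2h)$, and likewise for $U'_j$. The word therefore has length at most $z^k(2k+4h)$. This also bounds the number of rounds, since each round deletes a position. So $R$ rounds allow $k=(1-o(1))\log_zR$. ∎

**Proof of Corollary 3.** Write $W=W(c,R)$, and cut after every $\lceil W/\varepsilon\rceil$-th final entry. There are at most $\varepsilon|P|/W$ cuts, and each adds at most $W$ pieces. A cluster that meets an interval either has its final entry there or crosses one of the two ends. Each interval thus has at most $\lceil W/\varepsilon\rceil+2W$ pieces. ∎

### A.4 Proof of Theorem 4

**(a)** Choose an integer $\lambda\ge1$ with $700\log(2+4\lambda)\le\lambda/4$. Put $C=2\lambda$ and $L=\lambda c$. We may assume $\tau_J>0$.

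Call types above $J$, and their tokens, *light*. Condition on the set of light tokens, and let $N$ be its size. It suffices to bound the conditional expectation below by $(N-L)/2$. We may therefore assume $b=\lfloor N/L\rfloor\ge1$.

Cut after every $L$-th light token. Let $Z$ count the pairs consisting of one of the first $b$ intervals and a light type present in it. Two light tokens have equal types with probability at most $p_{J+1}/\tau_J\le1/(2L)$. Hence

$$
\mathbb EZ\ge b\left(L-\binom L2\frac1{2L}\right)\ge\frac34bL .
$$

We claim that every $c$-local $P$ satisfies

$$
\ell(P)\ge Z-bL/4. \tag{5}
$$

This is clear if $\mathrm{mis}(P)\ge N$. Otherwise, let $P'$ consist of the clusters with light labels. They cover at most $N+\mathrm{mis}(P)\le2N\le4bL$ tokens. Removing all other clusters from the execution only shortens chunks, so $P'$ is $c$-local on these tokens. By Theorem 1, its number of pieces is at most

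$$
|P|+700\,bc\log(2+4\lambda)\le|P|+bL/4.
$$

For each pair counted by $Z$, choose a token of that type in that interval. Either the token is misplaced, or it lies in a piece of $P'$ whose interval and label determine the pair. So $Z\le\mathrm{mis}(P)+|P|+bL/4$, which is (5).

Taking the minimum over $P$ and then the expectation gives at least $bL/2\ge(N-L)/2$. Finally, $\mathbb EN=n\tau_J$. ∎

Let $t_J$ be the number of input tokens with type above $J$.

**Lemma A.3.** *If $c\ge4J$, a full round at least halves any lossless cache with $N\ge4(J+t_J)$ entries.*

*Proof.* Each chunk keeps at most $J$ entries of types $1,\dots,J$. So at most $J\lceil N/c\rceil+t_J\le N/4+J+t_J\le N/2$ entries remain. ∎

**(b)** Take $J=\lfloor c/4\rfloor$. By Lemma A.3, the last round starts with fewer than $4(J+t_J)$ entries, and $\mathbb Et_J=n\tau_J$. The cost is at most $\frac c2(n+n/2+\cdots)=nc$. ∎

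### A.5 Proof of Theorem 5

**(a)** By the law of large numbers, with probability tending to 1,

$$
4\big(J_{i+3}+t_{J_{i+3}}\big)\le2^{-i}n\qquad(1\le i\le k).
$$

Assume this event. The input then has at most $2^{-k}n$ distinct types, so line 5 cannot stop the algorithm above the budget.

Let stage $i$ consist of the rounds that start with $2^{-i}n<N\le2^{1-i}n$. By Lemma A.3, the chunk size doubles in this stage only when it is below $4J_{i+3}$. Since $J_{i+3}\ge1$ is nondecreasing in $i$, every chunk size used in stage $i$ is at most $8J_{i+3}$.

A round that halves the cache ends the stage. Successive chunk sizes within the stage therefore double, and they sum to at most $16J_{i+3}$. The stage costs at most $16n2^{-i}J_{i+3}$ comparisons. Summing over $i\le k$ gives at most $128\,nG_{k+3}$. ∎

**Lemma A.4.** *Let $N$ tokens have i.i.d. types, each type having probability at most $\delta$. If a comparison method makes $Q$ comparisons and outputs $P$, then*

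$$
\mathbb E\,\ell(P)\ge N/2-4\delta(\mathbb EQ+N).
$$

*Proof.* After the method stops, also compare consecutive members of each cluster. The total becomes $Q'\le Q+N$. Of the $N-|P|$ added comparisons, at most $2\,\mathrm{mis}(P)$ are negative. Let $H$ count the tokens involved in any positive comparison. The added pairs have distinct later members, so

$$
H\ge N-|P|-2\,\mathrm{mis}(P)\ge N-2\ell(P).
$$

It remains to show that $\mathbb EH\le8\delta\,\mathbb EQ'$.

For the analysis, *expose* a token's type once it has been in a positive comparison, or in at least $1/(2\delta)$ comparisons. Suppose that the next comparison involves an unexposed token $x$. Condition on the method's randomness, the history, and the types of all other tokens. The type of $x$ is constrained only to differ from those of its previous partners. These types have total probability below $1/2$, so the comparison is positive with probability at most $2\delta$.

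A positive comparison exposes at most two tokens. Positive comparisons therefore expose at most $4\delta\,\mathbb EQ'$ tokens in expectation. At most $4\delta Q'$ tokens take part in $1/(2\delta)$ or more comparisons. Every token counted by $H$ is exposed, which proves the bound. ∎

**(b)** Put $\Delta_i=J_i-J_{i-1}$, noting that $J_0=0$. Fix $1\le i\le k+3$ with $\Delta_i\ge128$. Since $p$ is nonincreasing,

$$
\Delta_i\,p_{J_i}\le\tau_{J_{i-1}}\le2^{1-i}.
$$

Let *band $i$* consist of the types $J_i<j\le J_{i+1}$. By minimality of $J_i$, its probability is

$$
\mu_i=\tau_{J_i}-\tau_{J_{i+1}}\ge2^{-i}-p_{J_i}-2^{-i-1}\ge2^{-i-2}.
$$

Conditionally on the band, every type has probability at most $\delta=8/\Delta_i\le1/16$.

Let $Q_i$ count the comparisons with both tokens in band $i$. Condition on the set of tokens in the band and on the types of all other tokens. The answers to all other comparisons are then known, so Lemma A.4 applies to the restriction of $P$ to the band. Averaging gives

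$$
2^{-i-5}n\ \ge\ \mathbb E\,\ell(P)\ \ge\ \frac{n\mu_i}{4}-\frac{32\,\mathbb EQ_i}{\Delta_i}\ \ge\ 2^{-i-4}n-\frac{32\,\mathbb EQ_i}{\Delta_i}.
$$

Hence $\mathbb EQ_i\ge2^{-i-10}n\Delta_i$. The bands are disjoint, and

$$
\sum_{i=1}^{m}2^{-i}\Delta_i=G_m-\tfrac12G_{m-1}\ge\tfrac12G_m .
$$

It follows that

$$
\mathbb EQ\ge2^{-10}n\sum_{i=1}^{k+3}2^{-i}(\Delta_i-128)\ge2^{-11}n\,(G_{k+3}-256).\qquad∎
$$

### A.6 Zipf Keys

**Proof of Corollary 6.** Comparing sums with integrals gives

$$
\tau_J=\Theta(J^{1-\alpha}),\qquad \frac{p_{J+1}}{\tau_J}\le\frac{\alpha-1}{J+1}.
$$

Theorem 4(a) with $J=\lceil C(\alpha-1)c\rceil$, together with Theorem 4(b), gives the first row.

Next, $J_i=\Theta(2^{i/(\alpha-1)})$ for $i\ge1$. Thus $G_k$ is $\Theta(2^{k(2-\alpha)/(\alpha-1)})$ for $\alpha<2$, is $\Theta(k)$ for $\alpha=2$, and is bounded for $\alpha>2$. Run Algorithm 1 with $B=1$, stopping before it exceeds $wn$ comparisons. By Theorem 5(a), its expected loss is at most $(2^{-k}+o(1))n$ whenever $128G_{k+3}\le w$. By Theorem 5(b), every method with this budget has expected loss above $2^{-k-8}n$ whenever $G_{k+3}>2^{11}w+256$. Solving for $k$ gives the second row. ∎

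**Reordering.** Suppose that a lossless comparison method may reorder the entries between its $R$ rounds, but compares only within chunks of size $c$. Among the $N$ tokens of type above $J$, it makes at most $cRN/2$ distinct comparisons. For $J=\lceil16(\alpha-1)cR\rceil$, Lemma A.4 applies to these tokens with $\delta=1/(16cR)$ and gives expected loss at least $N/4$. On Zipf keys, such a method therefore keeps $\Omega\big(n(cR)^{-(\alpha-1)}\big)$ entries in expectation.
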